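# A SHORT PROOF OF ROSS'S THEOREM ON NON-DISCOUNTED MARKOVIAN DECISION MODELS

Claude

*Autonomous unpublished manuscript*

## NONTECHNICAL SUMMARY

A controller who discounts the future only slightly might be expected to do well in the long run. Ross proved this for processes with countably many states, finitely many actions in each state, and bounded costs. His hypothesis is that, along a sequence of discount factors tending to one, the advantage of starting in one state rather than another stays below a fixed bound. Every limit of the corresponding discount-optimal rules then has the least possible average cost, and those rules are themselves eventually almost optimal.

The usual proofs first construct a solution of an auxiliary equation or inequality. This note proves both conclusions, under the same hypotheses, by comparing rules directly. A discount-optimal rule cannot be beaten by a competitor who acts differently for $n$ periods and then imitates it. By hypothesis, it matters only a bounded amount where the two stand after those periods. So the competitor can save only a bounded amount during them, however large $n$ is. In the limit the discounting disappears and the bound remains.

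Ross's functional equation is not needed for this. It is derived at the end, by the classical argument, so that the whole of his result is covered.

## Introduction

Let $I$ be a countable set of states, each with a finite nonempty set of actions. Action $K$ in state $i$ costs $C(i,K)$ and leads to state $j$ with probability $P(i,j:K)$. Costs are bounded. Adding a constant to them affects neither the hypothesis nor the conclusions of the Main Theorem below, except to shift $g$, so we take $0\le C\le M$.

A *rule* $R$ may use the whole history and may randomize. It is *stationary deterministic* if it always takes the same action $R(i)$ in state $i$. Write $X_t$ and $\Delta_t$ for the state and action at time $t$, and $E_{i,R}$ for expectation under $R$ when $X_0=i$. For $n\ge1$ and $0<\beta<1$ put

$$J_n(i,R)=E_{i,R}\sum_{t=0}^{n-1}C(X_t,\Delta_t),\qquad \psi(i,\beta,R)=E_{i,R}\sum_{t=0}^{\infty}\beta^tC(X_t,\Delta_t).$$

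The *average cost* is $\varphi(i,R)=\limsup_n J_n(i,R)/n$.

We quote one result from decision theory, which is already needed to state Ross's theorem. Blackwell [2] showed that, in this model, for each $\beta$ there is a stationary deterministic rule $R_\beta$ with

$$V_\beta(i):=\psi(i,\beta,R_\beta)\le\psi(i,\beta,R)\qquad\text{for all } i \text{ and } R.$$

Fix any such choice of the rules $R_\beta$. Ross's hypothesis is the following.

**Assumption (\*).** There are a sequence $\beta_r\to1^-$ and a constant $N<\infty$ such that $|V_{\beta_r}(i)-V_{\beta_r}(j)|\le N$ for all $r,i,j$.

A stationary deterministic rule $R^*$ is a *limit point* of $\{R_{\beta_r}\}$ if there is a subsequence along which, for each $i$, the action $R_{\beta_r}(i)$ is eventually $R^*(i)$.

**Main Theorem (Ross [8]).** *In the model above, suppose that (\*) holds. Then there is a constant $g$ with the following properties.*

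*(a) The sequence $\{R_{\beta_r}\}$ has a limit point, and every limit point $R^*$ satisfies $\varphi(i,R^*)=g=\min_R\varphi(i,R)$ for all $i$.*

*(b) As $r\to\infty$, $\varphi(i,R_{\beta_r})\to g$ uniformly in $i$. Thus, for each $\epsilon>0$, the rule $R_{\beta_r}$ is $\epsilon$-optimal for all large $r$.*

*(c) For each limit point $R^*$ there is a bounded function $f$ with*

$$g+f(i)=\min_K\Big\{C(i,K)+\sum_jP(i,j:K)f(j)\Big\},\qquad i\in I,\tag{1}$$

*and $R^*(i)$ attains the minimum. Every stationary deterministic rule that attains these minima is optimal.*

Parts (a) and (b) give the theorem with which Ross sums up his work at the end of Section 3 of his report. Part (c) contains the results of his Section 1 from which he deduces (a).

Ross built on Taylor [12] and Derman [3]. His proof takes a limit of differences of discounted values to solve (1), shows that a solution yields optimal rules, and then relates these rules to the $R_{\beta_r}$. For (b) he gives a separate argument using a Tauberian theorem. This route to (a) remains the standard one; see the survey [1]. Sennott [11], Schäl [9], and Feinberg, Kasyanov and Zadoianchuk [5] treat much weaker hypotheses by replacing (1) with an inequality. They too construct a limiting relative value function, and they use a Tauberian inequality to identify the optimal cost. Dutta [4] studies limits of discounted optima in economic models under a bound on the value function. For finite models, quantitative relatives of (b) appear in Wang, Wang and Yang [13].

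The present proof of (a) consists of one chain of inequalities and a passage to the limit in the rule. It constructs no relative value function and uses no average cost equation or inequality, no verification theorem, and no Tauberian theorem. The same chain gives (b).

The ingredients are old. Following one rule and then switching to an optimal one is Bellman's principle of optimality. Judging a rule against the best cost over long finite horizons is the viewpoint of Flynn [7]. Closest in spirit is the work of Schochetman and Smith [10], who show for deterministic problems that solutions with a finite-horizon optimality property are average optimal under a reachability condition. What is offered here is the use of such a comparison to prove Ross's theorem directly, of which I know no earlier instance.

The first section proves (a) and the second proves (b). The third proves (c). Its argument is that of Taylor and Ross, and no novelty is claimed for it.

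## 1. On the optimality of limits of discount-optimal rules

**Lemma 1.1.** *Suppose that (\*) holds, and let $\beta$ be one of the $\beta_r$. For all states $i,j$, all rules $R$ and all $n$,*

$$\beta^nJ_n(i,R_\beta)\le J_n(j,R)+2N.\tag{2}$$

**Proof.** Let $m=\inf_l V_\beta(l)$, so that $m\le V_\beta\le m+N$. Then

$$\beta^nJ_n(i,R_\beta)+\beta^nm\;\le\;V_\beta(i)\;\le\;V_\beta(j)+N\;\le\;J_n(j,R)+\beta^n(m+N)+N.$$

The first inequality splits the discounted cost of $R_\beta$ at time $n$. The earlier costs have weight at least $\beta^n$, and the later ones contribute $\beta^nE_{i,R_\beta}V_\beta(X_n)\ge\beta^nm$.

The second inequality is (\*).

The third bounds $V_\beta(j)$ by the discounted cost of using $R$ for $n$ periods and $R_\beta$ afterwards. The earlier costs have weight at most $1$, and the later ones contribute $\beta^nE_{j,R}V_\beta(X_n)\le\beta^n(m+N)$.

Cancelling $\beta^nm$ gives (2). QED

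**Theorem 1.2.** *If (\*) holds, then $\{R_{\beta_r}\}$ has a limit point, and every limit point $R^*$ satisfies*

$$J_n(i,R^*)\le J_n(j,R)+2N\qquad\text{for all } i,j,R,n.\tag{3}$$

*In particular, part (a) of the Main Theorem holds.*

**Proof.** There are countably many states with finitely many actions each, so a diagonal argument gives a limit point. Let $R^*$ be any limit point, and pass to a subsequence converging to it.

Write $J_n(i,R_{\beta_r})$ as the sum, over all paths $i=i_0,i_1,\dots,i_{n-1}$, of the probability of the path times its cost. Each term is nonnegative and involves the rule at only finitely many states, so it eventually equals the corresponding term for $R^*$. Fatou's lemma gives

$$J_n(i,R^*)\le\liminf_rJ_n(i,R_{\beta_r}).$$

Since $\beta_r^n\to1$ for fixed $n$, (2) yields (3).

Divide (3) by $n$ and let $n\to\infty$. This gives $\varphi(i,R^*)\le\varphi(j,R)$ for all $i,j,R$. Hence $\varphi(i,R^*)$ equals $g:=\inf_{j,R}\varphi(j,R)$ for every $i$. QED

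**Remark.** Nothing is lost in passing from (\*) to (3). For every $\beta$ we have $\psi(i,\beta,R)=(1-\beta)\sum_{n\ge1}\beta^{n-1}J_n(i,R)$. So (3), with $R=R_\beta$, gives

$$V_\beta(i)\le\psi(i,\beta,R^*)\le V_\beta(j)+2N.$$

Thus (3) returns the bound in (\*), with constant $2N$, for all discount factors. Compare the necessary conditions for a bounded solution of (1) in [6].

## 2. On the near-optimality of the discount-optimal rules

**Theorem 2.1.** *If (\*) holds, then part (b) of the Main Theorem holds. Moreover, $\liminf_nJ_n(j,R)/n\ge g$ for all $j$ and $R$.*

**Proof.** Let $\beta=\beta_r$. The rule $R_\beta$ is stationary, so (2) bounds its expected cost in each successive block of $n$ periods, whatever the state at the start of the block. The first $h$ periods are covered by $\lceil h/n\rceil$ blocks. Dividing by $h$ and letting $h\to\infty$, we get

$$g\le\varphi(i,R_{\beta_r})\le\frac{J_n(j,R)+2N}{n\,\beta_r^{\,n}}\qquad\text{for all } i,j,R,n.$$

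Take the supremum over $i$, let $r\to\infty$, and then let $n\to\infty$. The result is

$$g\le\limsup_r\,\sup_i\varphi(i,R_{\beta_r})\le\liminf_n\frac{J_n(j,R)}{n}.$$

This proves the second assertion. For $R=R^*$ the right side is at most $\varphi(j,R^*)=g$. Since every $\varphi(i,R_{\beta_r})$ is at least $g$, (b) follows. QED

In particular, $J_n(i,R^*)/n$ converges to $g$, and $R^*$ is also optimal when average cost is defined by the lower limit.

## 3. The functional equation

Nothing above depends on this section.

**Theorem 3.1.** *If (\*) holds, then part (c) of the Main Theorem holds.*

**Proof.** Put

$$m_r=\inf_lV_{\beta_r}(l),\qquad f_r=V_{\beta_r}-m_r,\qquad g_r=(1-\beta_r)m_r.$$

Then $0\le f_r\le N$ and $0\le g_r\le M$. Thin a subsequence converging to $R^*$ so that $f_r\to f$ pointwise and $g_r\to g'$.

Compare $R_{\beta_r}$ with the rule that takes action $K$ once and then switches to $R_{\beta_r}$. Subtracting $\beta_rm_r$ from both discounted costs gives

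$$g_r+f_r(i)\le C(i,K)+\beta_r\sum_jP(i,j:K)f_r(j).$$

Equality holds for $K=R_{\beta_r}(i)$, which is eventually $R^*(i)$. By bounded convergence,

$$d(i,K):=C(i,K)+\sum_jP(i,j:K)f(j)-f(i)-g'\ge0,\qquad d(i,R^*(i))=0.$$

This is (1) with $g'$ in place of $g$.

For any rule $R$, the terms in $f$ telescope:

$$E_{i,R}\sum_{t=0}^{n-1}d(X_t,\Delta_t)=J_n(i,R)-ng'+E_{i,R}f(X_n)-f(i).$$

The left side is nonnegative, and it vanishes if $R$ always takes a minimizing action. As $f$ is bounded, every rule has average cost at least $g'$, and every minimizing rule has average cost $g'$. Hence $g'=g$, and the minimizing rules are optimal. QED

The last paragraph applies to any bounded solution of (1), whether or not (\*) is assumed. It therefore also proves Ross's Theorem 1.2.

**Remark.** Ross's recurrence criterion for (\*), his Theorem 1.4, can be checked as follows. Let $\tau$ be the first time $t\ge0$ at which the process is in a fixed state $j$. Suppose that $E_{i,R_\beta}\tau\le T$ for all $i$ and all $\beta=\beta_r$. Splitting the discounted cost at $\tau$ gives

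$$V_\beta(i)-V_\beta(j)=E_{i,R_\beta}\sum_{t<\tau}\beta^t\big[C(X_t,\Delta_t)-(1-\beta)V_\beta(j)\big].$$

Each bracket lies in $[-M,M]$, so (\*) holds with $N=2MT$.
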